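# How Total Is the Symmetric Convex Ordering? An Exact Limit Law for the Synthetic Channels of Polar Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how often two synthetic channels of the same polar code are comparable in Alsan's symmetric convex ordering, which for symmetric channels is stochastic degradation. For Arıkan's transform and any fixed binary-input memoryless channel, we show that the fraction of incomparable pairs tends to $m(1-m)$ as the block-length grows, where $m$ is an explicit channel parameter. In the limit, at least three quarters of the pairs are therefore comparable, and this fraction equals one only for erasure channels. For finite output alphabets, almost all comparisons are decided by three numbers: the symmetric capacity, the largest information density, and the probability that the output determines the input. As an application, we find all parameters of finite-output channels that respect the ordering and are conserved by the polar transform of two arbitrary channels. Finally, we show that the less noisy ordering compares almost all pairs when the channel is symmetric and the magnitude of its log-likelihood ratio has a finite exponential moment.

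**Index Terms**—Polar coding, symmetric convex ordering, stochastic degradation, less noisy ordering, conservation laws.

## I. Introduction

Designing a polar code amounts to ranking channels. Starting from a binary-input channel $W$, Arıkan's transform [2] produces two channels $W^-$ and $W^+$, and $n$ rounds produce the $N=2^n$ synthetic channels
$$\{W^{s^n}: s^n\in\{+,-\}^n\}.$$
The designer scores each of them and keeps the best. Alsan [1] allowed every normalized symmetric convex function of the posterior bias to serve as the score. One channel is below another in the *symmetric convex ordering* when all these scores agree that it is. The main theorem of [1] says that the polar transform preserves this relation, and it is used there to compare the codes of two different channels.

The ordering can also be applied within a single code. The channel $W^{s^n}$ is below $W^{t^n}$ exactly when every information set containing $s^n$, for any score and any threshold, also contains $t^n$. *For a given channel $W$, what fraction of the pairs of its synthetic channels is ordered in this way?*

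For an erasure channel all pairs are, because the synthetic channels are again erasure channels. For other channels, two rules are available. Replacing a minus by a plus improves a synthetic channel [3], and so does exchanging a minus with a later plus [4], [5]. These rules underlie the sublinear construction of [6]. However, neither lowers the number of plus signs in any prefix. They can thus compare two random indices only if a centered random walk keeps its sign for $n$ steps, which has probability $O(1/\sqrt n)$. Further rules have been found for erasure channels [7], [8], and for particular scores over symmetric channels [9]. We know of no non-erasure channel for which the limiting fraction of ordered pairs has been determined. In this paper, we determine it for every channel.

## II. Overview of the Results

A *channel* is a binary-input memoryless channel with any output alphabet, and a *B-DMC* is one with finitely many outputs. Symmetry is assumed only where stated. Let $Y$ be the output under a uniform input, and put
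$$\Delta_W=\frac{W(Y|0)-W(Y|1)}{W(Y|0)+W(Y|1)},\qquad D_W=|\Delta_W|,\qquad X_W=\operatorname{artanh}D_W\in[0,\infty],$$
using densities when necessary. Thus $2X_W$ is the magnitude of the log-likelihood ratio.

As in [1], $\mathcal F_{cx,s}$ is the class of even convex functions on $[-1,1]$ with $f(0)=0$ and $f(1)=1$, and $T_f(W)=\mathbb E[f(D_W)]$. The symmetric convex ordering is
$$V\preceq W\quad\Longleftrightarrow\quad T_f(V)\le T_f(W)\ \text{ for all } f\in\mathcal F_{cx,s}.$$

With $h$ the binary entropy function, the variational distance, symmetric capacity and Bhattacharyya parameter are
$$T(W)=\mathbb E[D_W],\qquad I(W)=\mathbb E\big[1-h\big(\tfrac{1-D_W}{2}\big)\big],\qquad Z(W)=\mathbb E\sqrt{1-D_W^2}.$$
We also need
$$K(W)=\mathbb P[D_W=1],\qquad d(W)=\operatorname{ess\,sup}D_W,\qquad J(W)=\log_2(1+d(W)).$$
Here $K$ is the probability that the output determines the input, and $J$ is the largest information density. Standard pointwise bounds on $h$ and Jensen's inequality give
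$$K\le I\le T\le d\le J,\qquad T^2/2\le I,\qquad Z^2/2\le 1-T\le 1-I\le Z. \tag{1}$$
We call $W$ *trivial* if $I(W)\in\{0,1\}$, and an *erasure channel* if $D_W\in\{0,1\}$ almost surely.

Theorem 2 will show that the fraction of incomparable pairs tends to
$$m(W)\,(1-m(W)),\qquad\text{where}\quad m(W)=\begin{cases}J(W)-I(W),&K(W)=0,\\ I(W)-K(W),&K(W)>0.\end{cases} \tag{2}$$
The reason is that $K$, $I$ and $J$ all polarize, but to different extents. This sorts the indices into levels. In Section III, Theorem 1 will show that the levels and the numbers of plus signs decide almost every comparison.

Section IV derives (2), gives a three-parameter test for the ordering, and treats the less noisy ordering. Section V shows that on B-DMCs, apart from constants and three indicator functions, $K$, $I$ and $J$ generate all the monotone parameters conserved by the generalized polar transform. Section VI relates the results to earlier work. The tail estimates are in the Appendix.

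## III. The Order Among the Synthetic Channels

We begin with the facts taken from [1]. Let $W_{1,2}^\pm$ be the generalized polar transform of two channels $W_1,W_2$, and let $D_1,D_2$ be independent copies of $D_{W_1},D_{W_2}$. The minus channel has $D=D_1D_2$. The plus channel has
$$D=\frac{|D_1\pm D_2|}{1\pm D_1D_2}\quad\text{with conditional probability}\quad\frac{1\pm D_1D_2}{2}.$$
In terms of $X$, this implies
$$X^-\le\min(X_1,X_2),\qquad X^+\le X_1+X_2, \tag{3}$$
and the second bound is an equality with conditional probability at least $1/2$.

Both transforms preserve $\preceq$ [1, Theorem 1], and $W_{1,2}^-\preceq W_1\preceq W_{1,2}^+$ [1, Lemma 1]. The proofs use only the law of $D$, so they apply to any output alphabet.

Since $\preceq$ is the increasing convex ordering of $D$ [1, Proposition 1], it can be tested on hinge functions [10]. That is, $V\preceq W$ if and only if $\phi_x(V)\le\phi_x(W)$ for all $x\in[0,\infty)$, where
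$$\phi_x(W)=\frac{\mathbb E[(D_W-\tanh x)_+]}{1-\tanh x}=1-\mathbb E\Big[\min\Big(1,\frac{1-D_W}{1-\tanh x}\Big)\Big].$$
This quantity is non-increasing in $x$. Using $1-\tanh x\ge e^{-2x}$, we have
$$K(W)\le\phi_x(W)\le\min\{T(W),\mathbb P[X_W>x]\},\qquad 1-\phi_x(W)\le e^{2x}(1-T(W)). \tag{4}$$
Also, the bounds $f(T)\le T_f\le f(d)$ and $K\le T_f\le T$ show that
$$V\preceq W\quad\text{whenever}\quad d(V)\le T(W)\ \text{ or }\ T(V)\le K(W). \tag{5}$$

**Definition 1.** A channel parameter $\Phi$ is *monotone* if $V\preceq W$ implies $\Phi(V)\le\Phi(W)$. It is *conserved* if, for all $W_1,W_2$,
$$\Phi(W_{1,2}^-)+\Phi(W_{1,2}^+)=\Phi(W_1)+\Phi(W_2).$$

**Proposition 1.** *The parameters $K$, $I$ and $J$ are monotone and conserved.*

*Proof.* Monotonicity holds because $I$ is one of the $T_f$, because $K=\lim_{x\to\infty}\phi_x$, and because $\phi_x>0$ exactly when $\tanh x<d$. Conservation of $I$ is the chain rule. For the other two, the description of the transform gives
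$$K^-=K_1K_2,\quad K^+=K_1+K_2-K_1K_2,\qquad d^-=d_1d_2,\quad d^+=\frac{d_1+d_2}{1+d_1d_2}. \tag{6}$$
In particular, $(1+d^-)(1+d^+)=(1+d_1)(1+d_2)$. ∎

Let $s\in\{+,-\}^{\mathbb N}$, with prefixes $s^n$. Write $w(s^n)$ for the number of plus signs, and set
$$P_n(s)=2^{w(s^n)},\qquad M_n(s)=2^{n-w(s^n)}.$$
Probabilities involving $s$ refer to independent uniform signs.

**Definition 2.** The sequence $s$ is *typical* for $W$ if the following hold.

- **(P1)** $w(s^n)/n\to1/2$, and both $\sum_{j\ge k}P_k/P_j$ and $\sum_{j\ge k}M_k/M_j$ have a finite limit inferior as $k\to\infty$.
- **(P2)** Each of $K(W^{s^n})$, $I(W^{s^n})$ and $J(W^{s^n})$ tends to $0$ or $1$. The sum of the three limits is the *level* $\ell(W,s)\in\{0,1,2,3\}$.
- **(P3)** If $\ell(W,s)\ge1$, some binary symmetric channel $B$ with $d(B)<d(W)$ has $d(B^{s^n})\to1$.
- **(P4)** If $\ell(W,s)\le2$, some erasure channel $B$ with $K(B)>K(W)$ has $K(B^{s^n})\to0$.

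By (1), $d$ and $J$ tend to one exactly at levels $\ge1$, $T$ and $I$ exactly at levels $\ge2$, and $K$ exactly at level $3$.

**Proposition 2.** *Almost every $s$ is typical for $W$. The four levels have probabilities*
$$\pi_0=1-J(W),\quad \pi_1=J(W)-I(W),\quad \pi_2=I(W)-K(W),\quad \pi_3=K(W).$$

*Proof.* Each sum in (P1) has mean $\sum_{i\ge0}(3/4)^i=4$. So (P1) follows from Fatou's lemma and the law of large numbers.

Along $s$, the parameters $K,I,J$ are bounded martingales. The parameter $T$ is a bounded supermartingale, since $T^-=T^2$ and $T^+=\mathbb E[\max(D_1,D_2)]\le2T-T^2$. Hence $K$, $T$ and $d$ converge almost surely. Each is squared infinitely often, so its limit is $0$ or $1$. With (1) this gives (P2), and the martingale property gives the $\pi_i$.

By (6), the event $\{d(B^{s^n})\to1\}$ increases with $d(B)$, and it lies in $\{\ell(W,s)\ge1\}$ when $d(B)<d(W)$. Its probability $J(B)$ tends to $J(W)$ as $d(B)\uparrow d(W)$. This proves (P3). The same argument with $K(B)\downarrow K(W)$ proves (P4). ∎

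From now on, $c$ and $C$ denote positive constants which may change from line to line. They depend only on the channels and the infinite sign sequences under discussion. The next lemma is a pathwise form of the rate-of-polarization estimates of [11], [12].

**Lemma 1.** *Let $s$ satisfy (P1), let $u\in\{K,I,T,d\}$ with $0<u(W)<1$, and put $u_n=u(W^{s^n})$. For all large $n$,*
$$u_n\ge e^{-CM_n}\qquad\text{and}\qquad 1-u_n\ge e^{-CP_n}.$$
*Moreover, for all large $n$, we have $u_n\le e^{-cM_n}$ if $u_n\to0$, and $1-u_n\le e^{-cP_n}$ if $u_n\to1$.*

*Proof.* By (1), the statement for $I$ follows from that for $T$. To $u=K,T,d$ associate $z=1-K$, $Z$, $(1-d)/(1+d)$, respectively. By (1), (6) and the recursions for $T$ and $Z$ [2],
$$u^-=u^2,\quad u\le u^+\le2u,\qquad z^+=z^2,\quad z\le z^-\le2z,\qquad z^2/2\le1-u\le2z.$$
Thus $u_n\ge u_0^{M_n}$ and $z_n\ge z_0^{P_n}$, which gives the lower bounds.

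In one step, $(\log_2z_j)/P_j$ increases by at most $1/P_j$. Hence, for $n\ge k$,
$$\frac{\log_2z_n}{P_n}\le\frac1{P_k}\Big(\log_2z_k+\sum_{j\ge k}\frac{P_k}{P_j}\Big).$$
If $u_n\to1$, then $z_k\to0$, and (P1) provides a $k$ for which the right side is negative. If $u_n\to0$, the same argument applies to $u$ and $M$. ∎

Section V will require comparisons between the synthetic channels of two different channels, so we state the main theorem in that generality.

**Definition 3.** Two nontrivial channels $V,W$ are *alike* if $V=W$, or both have $d<1$, or both have $K>0$.

**Theorem 1.** *Let $V$ and $W$ be alike, let $s$ be typical for $V$, and let $t$ be typical for $W$. For every sufficiently large $n$ such that*
$$w(t^n)-w(s^n)\ge7\log_2n, \tag{7}$$
*the following hold.*

1. *If $\ell(W,t)\ge\ell(V,s)$, then $V^{s^n}\preceq W^{t^n}$.*
2. *If $\ell(W,t)=\ell(V,s)-1$, then $V^{s^n}$ and $W^{t^n}$ are incomparable.*
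3. *If $\ell(W,t)\le\ell(V,s)-2$, then $W^{t^n}\preceq V^{s^n}$.*

In the rest of this section, the hypotheses of the theorem are in force and $n$ is a large integer satisfying (7). We abbreviate
$$V_n=V^{s^n},\quad W_n=W^{t^n},\quad P=P_n(s),\quad M=M_n(s),\quad R=2^{w(t^n)-w(s^n)}\ge n^7.$$
Then $P_n(t)=RP$ and $M_n(t)=M/R$.

**Lemma 2.** *Let $u,v\in\{K,I,T,d\}$ with $u(V),v(W)\in(0,1)$. If $u(V_n)\to0$ or $v(W_n)\to1$, then $u(V_n)<v(W_n)$.*

*Proof.* We use Lemma 1. In the first case, $u(V_n)\le e^{-cM}<e^{-CM/R}\le v(W_n)$. In the second, $1-v(W_n)\le e^{-cRP}<e^{-CP}\le1-u(V_n)$. ∎

Lemma 2 and (5) will settle the extreme levels. The middle levels need more. A channel of level 1, for example, is almost useless but has rare outputs of very high reliability, and these must be compared at every scale. The next lemma does this, with no assumption on the tail of $X_W$. It is proved in the Appendix.

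**Lemma 3.** *Suppose $\ell(V,s)\le2$ and $\ell(W,t)\ge1$. There is a constant $L$ such that $\phi_x(V_n)\le\phi_x(W_n)$ for all $x>2LP$. If $\ell(V,s)\le1$, this holds for all $x\ge0$. The inequalities are strict if $d(W)=1$.*

*Proof of Theorem 1.* **Part 1.** If $\ell(V,s)=0$, then $0<d(V)<1$, and Lemma 2 gives $d(V_n)<T(W_n)$. If $\ell(W,t)=3$, then $0<K(W)<1$, and Lemma 2 gives $T(V_n)<K(W_n)$. In either case (5) applies.

We may thus assume $1\le\ell(V,s)\le\ell(W,t)\le2$. If $\ell(V,s)=1$, Lemma 3 covers every $x$. If both levels equal $2$, it covers $x>2LP$. For $x\le2LP$, Lemma 1 and (4) then give
$$1-\phi_x(W_n)\le e^{4LP-cRP}\le e^{-CP}\le1-T(V_n)\le1-\phi_x(V_n).$$

**Part 2.** Exactly one of $K,I,d$ tends to $1$ along $V_n$ and to $0$ along $W_n$. This rules out $V_n\preceq W_n$. Each of the other two parameters has the same limit along both sequences.

If both channels have $d<1$, then $I$ and $d$ lie in $(0,1)$ for both. If both have $K>0$, then $K$ and $I$ do. In either case, Lemma 2 applies to one parameter $u$ with equal limits. It gives $u(V_n)<u(W_n)$, which rules out $W_n\preceq V_n$.

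In the remaining case, $V=W$, $d(W)=1$ and $K(W)=0$. The levels must then be $\ell(V,s)=2$ and $\ell(W,t)=1$, and the strict inequality in Lemma 3 rules out $W_n\preceq V_n$.

**Part 3.** Either $d(W_n)\to0$ and $T(V_n)\to1$, or $T(W_n)\to0$ and $K(V_n)\to1$. So (5) applies with the channels exchanged. ∎

## IV. Exploration

### A. The Fraction of Incomparable Pairs

**Theorem 2.** *For every fixed channel $W$, with $m(W)$ as in (2),*
$$\lim_{n\to\infty}4^{-n}\,\#\{(s^n,t^n): W^{s^n}\text{ and }W^{t^n}\text{ are incomparable}\}=m(W)(1-m(W)).$$
*The limit is at most $1/4$. It is zero if and only if $W$ is an erasure channel.*

*Proof.* For trivial $W$ both sides vanish, so let $W$ be nontrivial. Take $s,t$ independent and put $S_n=w(t^n)-w(s^n)$. For any fixed event $A$,
$$\mathbb P\big[A\cap\{S_n\ge7\log_2n\}\big]\to\tfrac12\mathbb P[A], \tag{8}$$
and likewise for $-S_n$. When $A$ depends on finitely many signs, this is the central limit theorem. Any event can be approximated in probability by such events, which gives the general case.

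Almost surely, Theorem 1 applies to all large $n$ with $|S_n|\ge7\log_2n$. So, outside an event of vanishing probability, a pair is incomparable exactly when its levels differ by one and the index of higher level has fewer plus signs. By (8), the probability of this tends to
$$\tfrac12\,\mathbb P\big[|\ell(W,s)-\ell(W,t)|=1\big]=\pi_0\pi_1+\pi_1\pi_2+\pi_2\pi_3.$$
If $K(W)=0$, then $\pi_3=0$ and the sum is $\pi_1(1-\pi_1)$. If $K(W)>0$, then $\pi_0=0$ and the sum is $\pi_2(1-\pi_2)$. This proves the formula.

Finally, $m(W)<1$ because $0<I(W)<1$. If $\mathbb P[0<D_W<1]>0$, then $K<I<T\le J$, so $m(W)>0$. For an erasure channel, $m(W)=0$. ∎

### B. A Tool for Verifying the Ordering

The ordering is defined by infinitely many inequalities. Among the synthetic channels of a B-DMC, three of them almost always suffice.

**Corollary 1.** *Fix a B-DMC $W$. For all but a vanishing fraction of the pairs $(s^n,t^n)$,*
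$$W^{s^n}\preceq W^{t^n}\quad\Longleftrightarrow\quad u(W^{s^n})\le u(W^{t^n})\ \text{ for each }u\in\{K,I,J\}.$$

*Proof.* The forward implication always holds, and trivial channels need no argument. It remains to check that every relation which fails in Theorem 1 is refuted by one of $K,I,J$. In Part 1, Lemma 2 gives $I(V_n)<I(W_n)$. In Part 3, the limits give $I(W_n)<I(V_n)$. A B-DMC has $d<1$ or $K>0$, so in Part 2 both relations were refuted by $K$, $I$ or $d$. ∎

Both $K$ and $J$ are computed by the scalar recursions (6). Once the symmetric capacities are known, the test therefore takes $O(n)$ arithmetic operations.

### C. Examples

**Example 1.** For the binary symmetric channel with crossover probability $p\in(0,1/2)$, we have $K=0$ and $J=1+\log_2(1-p)$. Hence
$$m=p\log_2\frac{1-p}{p}.$$
At $p=1/5$, stochastic degradation orders a limiting fraction of exactly $19/25$ of the pairs.

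**Example 2.** For the Z-channel with crossover probability $r\in(0,1)$, the asymmetric example of [1], we have $K=(1-r)/2$. Hence
$$m=h\Big(\frac{1-r}{2}\Big)-\frac{h(r)}{2}-\frac{1-r}{2}.$$
At $r=1/2$, the limiting fraction of comparable pairs is about $0.942$.

**Example 3.** For the binary-input Gaussian channel, $K=0$ and $J=1$. The incomparable fraction tends to $I(W)(1-I(W))$, so the bound $1/4$ is attained at capacity one half.

### D. The Less Noisy Ordering

Recall that $W$ is *less noisy* than $V$ if every auxiliary random variable, related to the outputs only through the input, has at least as much mutual information with the output of $W$ as with that of $V$ [13]. Equivalently, the difference of the two input–output mutual informations is concave in the input law [14].

For a symmetric channel with input probabilities $(1\pm r)/2$, the second derivative in $r$ of the mutual information, in nats, is $-G_r$, where
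$$G_r(W)=\mathbb E\Big[\frac{\Delta_W^2}{1+r\Delta_W}\Big]=\mathbb E\Big[\frac{D_W^2}{1-r^2D_W^2}\Big].$$
So, for symmetric channels, $W$ is less noisy than $V$ exactly when $G_r(V)\le G_r(W)$ for all $r\in[0,1)$. This condition follows from $V\preceq W$.

**Theorem 3.** *Fix a symmetric channel $W$, and consider the fraction of pairs of its synthetic channels that are incomparable in the less noisy ordering.*

1. *If $\mathbb E[e^{\epsilon X_W}]<\infty$ for some $\epsilon>0$, the fraction tends to $0$.*
2. *If $K(W)>0$, the fraction tends to $m(W)(1-m(W))$.*

The two cases together cover all symmetric B-DMCs. The first includes the channels of Examples 1 and 3.

*Proof.* We may assume that $W$ is nontrivial. Its synthetic channels are symmetric [2], so only the pairs in Part 2 of Theorem 1 need attention. We keep the notation of that theorem, with $V=W$.

In the first case, we use $T^2\le G_r\le\mathbb E[\sinh^2X]$. Consider a typical sequence of level at most 1. Lemma 5 in the Appendix, with $\lambda=\epsilon$, shows that its $n$-th channel satisfies $\mathbb P[X>x]\le\exp(-\epsilon xM_n/(8n^5))$ for all $x\ge1$. Since $\sinh^2X\le De^{2X}$ and $M_n/n^5\to\infty$, for large $n$ we get
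$$\mathbb E[\sinh^2X]\le e^2T+\sum_{i\ge1}e^{2i+2}\,\mathbb P[X>i]\le e^{-cM_n/n^5}. \tag{9}$$
As $K(W)=0$, the levels of $(s,t)$ are $(1,0)$ or $(2,1)$. For $(1,0)$, Lemma 1 and (9) give, for all $r$,
$$G_r(V_n)\le e^{-cM/n^5}\le e^{-CM/R}\le G_r(W_n).$$
For $(2,1)$, we have $\sup_rG_r(W_n)\to0$ by (9), while $\inf_rG_r(V_n)\ge T(V_n)^2\to1$. Both kinds of pairs are therefore comparable.

In the second case, the less noisy ordering respects both $I$ and $K=\lim_{r\uparrow1}(1-r^2)G_r$. The proof of Part 2 showed that these two parameters order the pair strictly and in opposite directions. The pair therefore stays incomparable. ∎

## V. Application to the Conservation Laws of the Polar Transform

The analysis of polar codes uses two properties of the symmetric capacity: it is monotone and it is conserved. We now find every parameter of B-DMCs with these properties. We assume neither continuity nor that the parameter has the form $T_f$.

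**Theorem 4.** *A real-valued function $\Phi$ on B-DMCs is monotone and conserved, in the sense of Definition 1, if and only if*
$$\Phi=c_0+c_1K+c_2I+c_3J+c_4\mathbf 1\{I>0\}+c_5\mathbf 1\{K>0\}+c_6\mathbf 1\{I=1\} \tag{10}$$
*for some $c_0\in\mathbb R$ and $c_1,\dots,c_6\ge0$.*

*Proof.* The indicators are those of $\{d>0\}$, $\{K>0\}$ and $\{K=1\}$, so they are monotone. By (6), the minus transform acts on each as AND and the plus transform as OR, so they are conserved. With Proposition 1, this proves sufficiency.

Conversely, let $\Phi$ be monotone and conserved. It lies between its value $\Phi_0$ on useless channels and its value $\Phi_1$ on perfect channels. Hence $\Phi(W^{s^n})$ is a bounded martingale. It converges almost surely to a limit $\Phi_\infty(W,s)$ with mean $\Phi(W)$.

Let $V,W$ be alike B-DMCs and let $s,t$ be independent. By the law of the iterated logarithm, (7) almost surely holds for infinitely many $n$. Part 1 of Theorem 1 then shows that, almost surely,
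$$\ell(V,s)\le\ell(W,t)\quad\Longrightarrow\quad\Phi_\infty(V,s)\le\Phi_\infty(W,t). \tag{11}$$
Exchanging the roles of the channels, the two limits agree when the levels agree. Conditioned on a common level, they are independent and equal, so both equal one constant.

Take $W$ to be a fixed channel from Example 1, which has levels $0,1,2$ with positive probability. Then take it to be a fixed channel from Example 2, which has levels $1,2,3$. This gives constants $\alpha_0\le\alpha_1\le\alpha_2$ and $\beta_1\le\beta_2\le\beta_3$, the order coming from (11). Every nontrivial B-DMC $V$ is alike to one of the two, so Proposition 2 yields
$$\Phi(V)=\begin{cases}\alpha_0+(\alpha_1-\alpha_0)J(V)+(\alpha_2-\alpha_1)I(V),&0<d(V)<1,\\ \beta_1+(\beta_2-\beta_1)I(V)+(\beta_3-\beta_2)K(V),&0<K(V)<1.\end{cases} \tag{12}$$

To connect the two lines, let $W_1$ be a binary erasure channel of capacity $p\in(0,1)$. Let $W_2$ be a binary symmetric channel of capacity $i\in(0,1)$. Then $W_{1,2}^-$ has $I=pi$ and the same $J$ as $W_2$, while $W_{1,2}^+$ has $K=p$ and $I=p+i-pi$. Conservation reduces to
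$$i(1-p)\big[(\beta_2-\beta_1)-(\alpha_2-\alpha_1)\big]=0.$$
So the coefficient of $I$ is the same in both lines of (12).

Three limits give the remaining signs:

- Letting $i\to1$ and $p\to0$ in $\Phi(W_{1,2}^-)\le\Phi(W_1)$ gives $\alpha_1\le\beta_1$.
- Letting $i\to0$ in $\Phi_0\le\Phi(W_2)$ gives $\Phi_0\le\alpha_0$.
- Letting $p\to1$ in $\Phi(W_1)\le\Phi_1$ gives $\beta_3\le\Phi_1$.

Therefore (10) holds on all B-DMCs, with
$$(c_0,\dots,c_6)=(\Phi_0,\ \beta_3-\beta_2,\ \alpha_2-\alpha_1,\ \alpha_1-\alpha_0,\ \alpha_0-\Phi_0,\ \beta_1-\alpha_1,\ \Phi_1-\beta_3).\qquad∎$$

## VI. Final Remarks

We close by placing the results in the literature.

The role of the number of plus signs in the speed of polarization is due to Arıkan and Telatar [11], and was refined by Hassani, Mori, Tanaka and Urbanke [12]. Lemmas 1 and 2 follow their approach. Such estimates control one score at a time, whereas Theorem 1 needs all scores at once. That uniformity is supplied by Lemma 3. For erasure channels, the comparison of indices through their exponents and thresholds is discussed by Wang and Drăgoi [8].

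Zheng, Liu and Ling [15] observed that one synthetic channel can polarize to opposite extremes under conditional Rényi entropies of different orders. Our levels are a phenomenon of the same kind, with $1-J$ a worst-case min-entropy and $1-K$ an average Hartley entropy. Our contribution is that these two parameters account for almost all failures of the ordering among the synthetic channels of a B-DMC.

Goela and Raginsky [16] studied the martingale properties under polarization of parameters of the form $T_f$. The parameter $J$ lies outside that class. Our passage from an eventual ordering theorem to a classification of monotone parameters follows the pattern of Mu, Pomatto, Strack and Tamuz [17]. For repeated independent observations, they obtain the continuum of Rényi divergences. For the polar transform, Theorem 4 leaves a finite-dimensional family.

The limit laws concern a fixed channel, and we have not proved a rate of convergence. Theorem 1 is silent about pairs whose numbers of plus signs differ by less than $7\log_2n$. Such pairs are asymptotically negligible, but they are not negligible at practical block-lengths. Finally, the incomparability counted in Theorem 2 comes from rare outputs. By Lemma 2, the symmetric capacity and the error probability $(1-T)/2$ still rank almost all pairs in the same way.

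## Appendix

We prove a lower and an upper tail estimate, and then deduce Lemma 3.

**Lemma 4.** *Let $t$ be typical for $W$, with $\ell(W,t)\ge1$. There are $a_*,c_*>0$, with $\mathbb P[X_W\ge a_*]>0$, such that*
$$\ln\frac1{\phi_x(W^{t^n})}\le C\,n\,x\,M_n(t)\,\frac{\ln(2/\mathbb P[X_W\ge a])}{\min(a,x)}$$
*whenever $n\ge2$, $x\ge1$, $a\ge a_*$ and $x+n\le c_*aP_n(t)$.*

*Proof.* Let $\tanh a_*=d(B)$, with $B$ as in (P3). Put $F_0(a)=a$, and define
$$F_{j+1}=2F_j\ \text{ if } t_{j+1}=+,\qquad F_{j+1}=\tfrac12\ln\cosh(2F_j)\ \text{ if } t_{j+1}=-.$$
This is the recursion (6) for $d=\tanh F$. By (P3) and Lemma 1, $F_j(a_*)\ge cP_j(t)$ for large $j$. After decreasing $c$, this holds for all $j$. Each $F_j$ is convex with $F_j(0)=0$, so $F_j(a)/a$ is non-decreasing. Thus, for some $c_*>0$,
$$F_j(a)\ge c_*aP_j(t)\qquad(j\ge0,\ a\ge a_*).$$

Let $p=\mathbb P[X_W\ge a]$ and $p_j=\mathbb P[X_{W^{t^j}}\ge F_j(a)]$. The description of the transform gives $p_{j+1}\ge p_j^2/2$, and hence $p_j\ge2(p/2)^{2^j}$. Choose the least $j$ with $c_*aP_j(t)\ge x+n$. Then $j\le n$, and
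$$P_j(t)\le\max\Big(1,\frac{2(x+n)}{c_*a}\Big)\le\frac{Cnx}{\min(a,x)}. \tag{13}$$

Delete from $t^n$ every plus sign after position $j$, and call the resulting synthetic channel $U$. By [1, Lemma 1 and Theorem 1], $U\preceq W^{t^n}$. The variable $D_U$ is a product of $\nu=M_n(t)/M_j(t)\le2^n$ independent copies of $D_{W^{t^j}}$.

With probability at least $p_j^\nu\ge2(p/2)^{P_j(t)M_n(t)}$, all the factors are at least $\tanh(x+n)$. On that event,
$$1-D_U\le2^{n+1}e^{-2(x+n)}\le\tfrac12(1-\tanh x).$$
Therefore $\phi_x(W^{t^n})\ge\phi_x(U)\ge(p/2)^{P_j(t)M_n(t)}$, and (13) completes the proof. ∎

For the upper estimate, let $V$ be nontrivial and let $s$ be typical for $V$, with $\ell(V,s)\le2$. Write $X_j=X_{V^{s^j}}$, $P_j=P_j(s)$ and $M_j=M_j(s)$. Take $B$ from (P4), and fix any $L\ge1$ with $\mathbb P[X_V>L]\le K(B)$. Every large $L$ qualifies, since $K(B)>K(V)$. Induction with (3) and (6), followed by Lemma 1, gives
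$$\mathbb P[X_j>LP_j]\le K(B^{s^j})\le e^{-cM_j}\qquad\text{for large } j. \tag{14}$$

**Lemma 5.** *In this setting, fix $A\ge1$. For all large $n$, the following holds for every $x\ge1$ and $\lambda>0$. Suppose that $x>2LP_n$ or $\ell(V,s)\le1$, and that*
$$\xi_0=\min\big\{\big(X_V-x/(2P_n)\big)_+,\ x\big\}$$
*satisfies $\mathbb E[e^{\lambda\xi_0}]\le A$. Then*
$$\mathbb P[X_n>x]\le\exp\Big(-\frac{\lambda xM_n}{8n^5}\Big).$$

*Proof.* Put $\xi_j=\min\{(X_j-xP_j/(2P_n))_+,\,x\}$. By (3), we can couple $\xi_{j+1}$ with two independent copies $\xi_j',\xi_j''$ of $\xi_j$ so that
$$\xi_{j+1}\le\min(\xi_j',\xi_j'')\ \text{ at a minus step},\qquad \xi_{j+1}\le\xi_j'+\xi_j''\ \text{ at a plus step}. \tag{15}$$
Induction and Jensen's inequality give $\mathbb E[e^{\lambda\xi_j/P_j}]\le A$ for all $j\le n$.

Let $k=\lceil5\log_2n\rceil$. For large $n$ we have $k\le n$ and, by (P1), $M_k\ge n^2$. We claim that
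$$\mathbb P[\xi_k>0]\le2^{n+2}e^{-cn^2}. \tag{16}$$
If $x>2LP_n$, this follows from (14). If $\ell(V,s)\le1$, note that $\xi_k>0$ forces $X_k>2^{-n-1}$, and so $\tanh X_k>2^{-n-2}$. Markov's inequality and $T(V^{s^k})\le e^{-cM_k}$ then give (16).

Now let $\theta=\lambda/2^{k+1}$ and
$$\eta_j=\mathbb E\big[e^{\theta M_j\xi_j}\mathbf 1\{\xi_j>0\}\big].$$
Since $\theta M_k=\lambda/(2P_k)$, the Cauchy–Schwarz inequality and (16) give
$$\eta_k\le\sqrt{A\,\mathbb P[\xi_k>0]}\le3^{-n}$$
for large $n$, uniformly in $x$ and $\lambda$.

By (15), $\eta_{j+1}\le\eta_j^2$ at a minus step, where $M_j$ doubles. At a plus step, $\eta_{j+1}\le2\eta_j+\eta_j^2$. So $\eta_{j+1}\le3\eta_j$ as long as $\eta_j\le1$, and hence $\eta_n\le1$.

Finally, $X_n>x$ implies $\xi_n\ge x/2$. Thus $\mathbb P[X_n>x]\le e^{-\theta M_nx/2}$, and the lemma follows from $2^k\le2n^5$. ∎

*Proof of Lemma 3.* First suppose $K(W)>0$. In the stated ranges of $x$, (4), (14) and Lemma 1 give
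$$\phi_x(V_n)\le e^{-cM}<e^{-CM/R}\le K(W_n)\le\phi_x(W_n).$$

Now suppose $K(W)=0$. As the channels are alike, $V=W$ or $X_V$ is bounded. We can therefore enlarge $L$ so that $L\ge a_*$ and
$$\mathbb P[X_V\ge a]\le\mathbb P[X_W\ge a]\qquad\text{for all } a\ge L. \tag{17}$$
Let $x\ge1$ be in the stated range, and put $a_0=x/(2P)$. Set $\bar a=a_0$ if $a_0>L$, and $\bar a=a_*$ otherwise. Define
$$\lambda=\inf_{a\ge\bar a}\frac{\ln(2/\mathbb P[X_W\ge a])}{\min(a,x)}\ \ge\ \frac{\ln2}{x}.$$
When $a_0\le L$, the choice $a=a_*$ shows that $\lambda\le\lambda_0$, a constant independent of $n$ and $x$.

If $\lambda=\infty$, then $a_0>L$ and $\mathbb P[X_W\ge a_0]=0$. By (17) and (3), $X_{V_n}\le Pa_0<x$, so $\phi_x(V_n)=0$ and the claim holds. This case cannot occur when $d(W)=1$. From here on, let $\lambda<\infty$.

Every $a\ge\bar a$ satisfies $(x+n)/a\le(2LP+n)/a_*\le c_*RP$ for large $n$. So Lemma 4 applies to all these $a$. Taking the infimum and using $R\ge n^7$, we obtain
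$$\phi_x(W_n)\ge\exp(-C\lambda xM/n^6). \tag{18}$$

For the matching upper bound, let $\xi=\min\{(X_V-\max(a_0,L))_+,\,x\}$. By (17) and the definition of $\lambda$, we have $\mathbb P[\xi\ge b]\le2e^{-\lambda b}$ for all $b>0$. Integrating gives $\mathbb E[e^{\lambda\xi/2}]\le3$.

The variable $\xi_0$ of Lemma 5 equals $\xi$ when $a_0>L$. Otherwise, $\xi_0\le\xi+L$ and $\lambda\le\lambda_0$. In both cases $\mathbb E[e^{\lambda\xi_0/2}]\le3e^{\lambda_0L/2}$. Lemma 5 and (4) now give
$$\phi_x(V_n)\le\exp\big(-\lambda xM/(16n^5)\big). \tag{19}$$
Comparing (18) and (19), we get $\phi_x(V_n)<\phi_x(W_n)$ for large $n$, uniformly in $x$.

It remains to treat $0\le x<1$ when $\ell(V,s)\le1$. Lemma 1 and (18), applied at $x=1$, give
$$\phi_x(V_n)\le T(V_n)\le e^{-cM}<e^{-C\lambda_0M/n^6}\le\phi_1(W_n)\le\phi_x(W_n).\qquad∎$$
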